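# Sharp regularity of the lower level solution in bilevel set optimization problems with smooth support functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much smoothness the lower level solution and optimal value inherit from the support function of the lower level feasible set. The feasible sets are compact and convex, and the objective is $C^\infty$ and strongly convex in the lower level variable. If the support function is $C^k$ in the parameter, $k\ge2$, uniformly in the direction, then the solution is locally Hölder with exponent $k/(k+1)$. If it is uniformly analytic, the solution is locally log-Lipschitz. With two lower level variables, the derivative of the solution lies locally in weak $L^k$. With three or more, it is locally square integrable but need not lie in any $L^q$, $q>2$, even in the analytic case. These moduli and exponents are optimal. Moreover, analytic data do not guarantee that the optimal value has a bounded second order approximation whose first order part is its gradient.

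**Keywords** Bilevel optimization · Support function · Second order approximation · Metric projection · Hölder continuity · Higher integrability

**Mathematics Subject Classification** 90C31 · 49J53 · 52A20

## 1 Introduction

Support functions have been used to derive second order conditions under inclusion constraints by Dien and Sach [9] and, for bilevel problems, by Dempe and Gadhi [8]. The conditions in [8] require second order approximations of a Lagrangian that contains both the support functions and the optimal value function of the lower level. The former are data, while the latter is determined by the data. This raises a question: *what regularity does a smooth support function force on the lower level?*

For the projection onto a convex set that moves in a Lipschitz way, the classical Hölder exponent is $1/2$; see Daniel [7] and Attouch and Wets [2]. Lipschitz continuity is known for polyhedra with fixed normals [5,13] or under constant rank conditions [3], and it is a standing assumption in the recent work [6] on general moving sets. We know of no earlier result that turns higher smoothness of the support function, in the parameter alone, into a better exponent.

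We consider the problem

$$(P):\quad \text{Minimize } f(x,y)\quad\text{subject to: } 0\in F(x,y),\ y\in S(x),$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $S(x)$ is the solution set of

$$\underset{y}{\text{Minimize }} g(x,y)\quad\text{subject to: } 0\in G(x,y):=Y(x)-y.$$

Throughout, $Y(x)$ is nonempty, compact and convex, $g$ is $C^\infty$, and $\nabla^2_{yy}g\succeq\sigma\,\mathrm{Id}$ with $\sigma>0$. Hence $S(x)=\{s(x)\}$, and we put $V(x):=g(x,s(x))$. The boundary of $Y(x)$ is arbitrary and its interior may be empty.

We obtain the following local regularity, where smoothness of the support function is understood in $x$, uniformly in the direction.

| Support function | Modulus of $s$ | Modulus of $\nabla V$ | $\nabla s$ for $m=2$ | $\nabla s$ for $m\ge3$ |
|---|---|---|---|---|
| $C^k$, $k\ge2$ | $t^{k/(k+1)}$ | $t^{(k-1)/(k+1)}$ | weak $L^k$ | $L^2$ |
| analytic | $t\log(1/t)$ | $t\log^2(1/t)$ | $L^q$ for all $q<\infty$ | $L^2$ |

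For $m\ge2$, no modulus can be replaced by one of smaller order, and no integrability exponent can be raised. The $L^2$ bound is elementary. The main work is to show that every further derivative improves it in the plane, and that even analyticity does not improve it in $\mathbb R^3$. Results of a similar flavour, for different objects, are Kiselman's on shadows of smooth convex bodies [11] and the optimal integrability of derivatives of roots [10,12].

It matters that the support function is that of the feasible set itself. Smooth constraint functions do not suffice: the projection of $(0,1)$ onto $\{y: y_2\le0,\ x_2y_1+y_2\le x_1\}$ is $(0,0)$ at $x=(0,r)$ and $(-r,0)$ at $x=(-r^2,r)$.

Section 2 collects the hypotheses and tools. Sections 3 and 4 contain the estimates, and Section 5 proves their optimality. Section 6 returns to second order approximations.

## 2 Preliminaries

Let $h(x,p):=\max_{y\in Y(x)}\langle p,y\rangle$. The support function of $G$ in the sense of [8] is $C_G(p,(x,y))=-h(x,-p)-\langle p,y\rangle$, so it is as smooth as $h$. We use the following hypotheses, where $k\ge2$ is an integer.

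$(H_k)$: The functions $h(\cdot,p)$, $|p|\le1$, are $C^k$, and their derivatives of orders $0,\dots,k$ are uniformly bounded on bounded sets.

$(H_\omega)$: Each point of $\mathbb R^n$ has a complex neighbourhood to which all the $h(\cdot,p)$, $|p|\le1$, extend as uniformly bounded holomorphic functions.

Hypothesis $(H_\omega)$ implies every $(H_k)$. In all estimates $x$ ranges over a fixed ball, and $C,c$ are positive constants depending only on the data and the ball.

**Definition 2.1** [1,8] Let $\mathcal A$ be a set of vectors and $\mathcal B$ a set of matrices. The pair $(\mathcal A,\mathcal B)$ is a second order approximation of $\varphi$ at $\bar x$ if, as $u\to0$, the increment $\varphi(\bar x+u)-\varphi(\bar x)$ lies within $o(|u|)$ of $\langle\mathcal A,u\rangle$ and within $o(|u|^2)$ of $\langle\mathcal A,u\rangle+\langle\mathcal Bu,u\rangle$.

The next lemma contains two standard inequalities of Landau–Kolmogorov type.

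**Lemma 2.2** *(1) If $I$ is a compact interval of length $T$, $\phi\in C^k(I)$ and $0\le i<k$, then*

$$\sup_I|\phi^{(i)}|\le C_k\Big(T^{-i-1}\int_I|\phi|+T^{k-i}\sup_I|\phi^{(k)}|\Big).$$

*(2) If $\phi$ is holomorphic and bounded by $M$ on the disc $|z|<R$, and $|\phi|\le\varepsilon\le1/2$ on $(-R,R)$, then $|\phi'(0)|\le C_{M,R}\,\varepsilon\log(1/\varepsilon)$.*

*Proof* (1) Rescale to $T=1$, subtract a Taylor polynomial of degree $k-1$, and use the equivalence of norms on such polynomials.

(2) The Taylor polynomial $P$ of degree $N=\lceil\log_2(1/\varepsilon)\rceil$ satisfies $|P|\le(M+1)\varepsilon$ on $[-R/2,R/2]$. Bernstein's inequality gives $|P'(0)|\le 2N(M+1)\varepsilon/R$. □

We recall F. Riesz's criterion. For $1<q<\infty$, a function $s$ on a compact interval is absolutely continuous with $s'\in L^q$ if and only if the sums

$$\sum_i\frac{|s(b_i)-s(a_i)|^q}{(b_i-a_i)^{q-1}}\tag{2.1}$$

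over finite families of nonoverlapping intervals are bounded. Each sum is then at most $\int|s'|^q$.

Convex functions have second order Taylor expansions almost everywhere (Alexandrov's theorem). Second derivatives of nonsmooth functions are meant in this sense.

Put

$$p(x):=-\nabla_yg(x,s(x)),\qquad \xi(x):=\nabla_xg(x,s(x))-\nabla_xh(x,p(x)).$$

Optimality of $s(x)$ means that $\langle p(x),s(x)\rangle=h(x,p(x))$. The following proposition rests on the usual Lagrangian estimate of perturbation theory; compare [4, Chap. 4].

**Proposition 2.3** *Under $(H_2)$,*

$$V(x')\ge V(x)+\langle\xi(x),x'-x\rangle+\tfrac\sigma4|s(x')-s(x)|^2-C|x'-x|^2.\tag{2.2}$$

*Consequently $V+C|\cdot|^2$ is convex on the ball, and $s\in W^{1,2}_{\rm loc}$. If $n=1$, then $V''\ge\frac\sigma2|s'|^2-C$ almost everywhere.*

*Proof* Fix $x$ and let $L(x',y):=g(x',y)+\langle p(x),y\rangle-h(x',p(x))$. Then $L(x',s(x'))\le V(x')$, with equality at $x'=x$, and $\nabla L(x,s(x))=(\xi(x),0)$. The Hessian of $L$ is bounded on bounded sets and $\nabla^2_{yy}L\succeq\sigma\,\mathrm{Id}$. Taylor's formula and Young's inequality give (2.2), and hence the convexity.

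Exchanging $x$ and $x'$ and adding, we get

$$\tfrac\sigma2|s(x')-s(x)|^2\le\langle\xi(x')-\xi(x),x'-x\rangle+C|x'-x|^2.\tag{2.3}$$

Since $\xi$ is bounded, $s$ is continuous. For any partition of a segment, (2.3) bounds the sum (2.1) with $q=2$ by a telescoping sum. So $s$ is uniformly $W^{1,2}$ on segments, and $s\in W^{1,2}_{\rm loc}$. The last assertion follows by letting $x'\to x$ in (2.2). □

## 3 Hölder estimates

**Theorem 3.1** *Write $t=|x'-x|\le1/2$.*

*(1) Under $(H_k)$, the function $V$ is $C^1$ and*

$$|s(x')-s(x)|\le Ct^{k/(k+1)},\qquad|\nabla V(x')-\nabla V(x)|\le Ct^{(k-1)/(k+1)}.$$

*(2) Under $(H_\omega)$, the two bounds can be replaced by $Ct\log(1/t)$ and $Ct\log^2(1/t)$.*

*Proof* Let $\delta:=t+|s(x')-s(x)|$ and $\phi:=h(\cdot,p(x'))-h(\cdot,p(x))$. We have $|p(x')-p(x)|\le C\delta$ and $Y$ is locally bounded, so $|\phi|\le C\delta$ on bounded sets.

(1) Lemma 2.2(1) on segments of length $\delta^{1/k}$ gives $|\nabla\phi(x)|\le C\delta^{1-1/k}$. Hence

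$$|\xi(x')-\xi(x)|\le C\delta^{1-1/k}.\tag{3.1}$$

By (2.3), $\delta^2\le Ct\delta^{1-1/k}$, that is, $\delta\le Ct^{k/(k+1)}$. Then (3.1) shows that $\xi$ is Hölder with exponent $(k-1)/(k+1)$. Using (2.2) in both directions, we get $\nabla V=\xi$.

(2) We may assume that $t$ is small, and then $\delta$ is small by (1). Lemma 2.2(2) replaces the right side of (3.1) by $C\delta\log(1/\delta)\le C\delta\log(1/t)$. Now (2.3) gives $\delta\le Ct\log(1/t)$, and both bounds follow. □

## 4 Higher integrability in the plane

**Theorem 4.1** *Let $m=2$ and assume $(H_k)$. For every ball $U\subset\mathbb R^n$ there is $C$ such that*

$$\big|\{x\in U:|\nabla s(x)|>\lambda\}\big|\le C\lambda^{-k}\quad\text{for all }\lambda>0.$$

*In particular, $s\in W^{1,q}_{\rm loc}$ for $1\le q<k$.*

The proof is a stopping time argument. The solution can move fast only if, at some scale, a short range of normals carries a long arc of the boundary. There are few such ranges, and fast motion can last only briefly in each of them.

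*Proof* The case $k=2$ follows from Proposition 2.3, so let $k\ge3$. The constants below are uniform over segments in a ball. By Fubini's theorem we may therefore take $n=1$ and $x\in[0,1]$. It suffices to consider large integers $\lambda$.

*Step 1: supporting half-planes.* Let $z(x)$ be the unconstrained minimizer of $g(x,\cdot)$ and let $V_0(x):=g(x,z(x))$. Both are smooth. Where $p(x)=0$ we have $s=z$, so $|s'|\le C$ almost everywhere on that set.

We split the remaining points into four sets and rotate coordinates. It is then enough to treat the set $X$ of points at which $p(x)$ is a positive multiple of $(\theta(x),1)$ with $|\theta(x)|\le1$. Put

$$\psi(x,\theta):=h(x,(\theta,1)),\qquad d:=\sqrt{V-V_0}.$$

Then $d>0$ on $X$. The function $\psi$ is convex in $\theta$, and $\partial\psi$ denotes its subdifferential in $\theta$. If $y$ maximizes $\theta y_1+y_2$ over $Y(x)$, then $y_1\in\partial\psi(x,\theta)$.

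The minimum of $g(x,\cdot)$ on the line $\theta y_1+y_2=t$ is a smooth function of $(x,\theta,t)$. It has positive second derivative in $t$ and takes its least value $V_0(x)$ at $t^*=\theta z_1(x)+z_2(x)$. So it equals $V_0+(t^*-t)^2a$ with $a$ smooth and positive.

Let $\beta(x,\theta,t):=(t^*-t)\sqrt a$. This function is smooth, and the minimum of $g(x,\cdot)$ on the half-plane $\theta y_1+y_2\le t$ is $V_0+\max\{\beta,0\}^2$. Hence $\Phi(x,\theta):=\beta(x,\theta,\psi(x,\theta))$ satisfies

$$\Phi(x,\theta)\le d(x),\quad\text{with equality if }x\in X\text{ and }\theta=\theta(x).\tag{4.1}$$

For bounded $\theta$, the $x$-derivatives of $\Phi$ up to order $k$ are bounded. By (4.1), $d'=\Phi_x(x,\theta(x))$ is bounded on $X$. Proposition 2.3 thus gives

$$2dd''=V''-V_0''-2(d')^2\ge\tfrac\sigma2|s'|^2-C\quad\text{a.e. on }X.\tag{4.2}$$

*Step 2: cells.* For $j\ge0$ let

$$T_j:=2^{-j}/\lambda,\qquad e_j:=2^{-5j/4},\qquad\ell_j:=T_j^k/e_j.$$

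Since $k\ge3$, we have $\ell_{j+1}\le\ell_j/3$ and $\ell_j\le T_j\le2^{-j}$.

A *cell of level $j$* is a product $I\times J$, where $I\subset[0,1]$ is a closed interval of the grid $T_j\mathbb Z$ and $J$ is a closed interval of the grid $\ell_j\mathbb Z$ meeting $[-1,1]$. We write $3J$ and $5J$ for the concentric dilates of $J$. Let $u_J(x)$ be the slope of the chord of $\psi(x,\cdot)$ over $J$, and let

$$\Gamma_J:=u_{J+2\ell_j}-u_{J-2\ell_j}\ge0.$$

By $(H_k)$,

$$|u_J^{(k)}|+|\Gamma_J^{(k)}|\le C/\ell_j=Ce_jT_j^{-k}\quad\text{on }[0,1].\tag{4.3}$$

Call the cell *good* if $\int_I\Gamma_J\le e_jT_j$, and *bad* otherwise. For a good cell, Lemma 2.2(1) gives $\Gamma_J\le Ce_j$ on $I$. By convexity,

$$|\zeta-u_J(x)|\le Ce_j\quad\text{for }x\in I,\ \theta\in3J,\ \zeta\in\partial\psi(x,\theta).\tag{4.4}$$

*Step 3: good cells control the solution.* For $x_0\in X$ put $\theta_0:=\theta(x_0)$. For each $j$ choose a cell $I_j\times J_j$ of level $j$ containing $(x_0,\theta_0)$, with the $I_j$ nested. Note that $5J_{j+1}\subset3J_j$. We claim that if the chosen cells of all levels less than $j$ are good, then

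$$|\zeta-s_1(x_0)|\le C2^{-j}\quad\text{for }x\in I_j,\ \theta\in5J_j,\ \zeta\in\partial\psi(x,\theta),\tag{4.5}$$

$$|s(x)-s(x_0)|\le C2^{-j}\quad\text{for }x\in I_j,\tag{4.6}$$

with $C$ independent of $j$ and $\lambda$.

For $j=0$ this follows from the boundedness of $Y$. Let $j\ge1$ and write $u_i:=u_{J_i}$. Since $|u_0|\le C$, Lemma 2.2(1) and (4.3) give $|u_0'|\le C\lambda$ on $I_0$. For $i<j$, (4.4) gives $|u_{i+1}-u_i|\le Ce_i$ on $I_i$. The same lemma then yields

$$|u_{i+1}'-u_i'|\le Ce_i/T_i=C\lambda2^{-i/4}\quad\text{on }I_i.$$

Summing, we get $|u_{j-1}'|\le C\lambda$ on $I_{j-1}$, so $u_{j-1}$ oscillates there by at most $C2^{-j}$. Since $s_1(x_0)\in\partial\psi(x_0,\theta_0)$, estimate (4.4) at level $j-1$ proves (4.5).

For (4.6), let $y$ maximize $\langle p(x_0),\cdot\rangle$ over $Y(x)$. Then $y_1\in\partial\psi(x,\theta_0)$ and $y_2=\psi(x,\theta_0)-\theta_0y_1$. So $|y-s(x_0)|\le C2^{-j}$ by (4.5). Monotonicity of the normal cone of $Y(x)$ gives $\langle p(x)-p(x_0),s(x)-y\rangle\ge0$. Together with strong convexity, this yields

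$$\sigma|s(x)-y|\le|\nabla_yg(x_0,s(x_0))-\nabla_yg(x,y)|\le C2^{-j},$$

which proves the claim.

If all the cells chosen for $x_0$ are good and $s'(x_0)$ exists, then (4.6) gives $|s'(x_0)|\le C_1\lambda$ for a constant $C_1\ge1$. Let

$$E:=\{x\in X:|s'(x)|>C_1\lambda\}.$$

Every $x_0\in E$ has a first bad cell. We call it a *stopping cell* with *witness* $x_0$. Both (4.5) and (4.6) hold for it.

*Step 4: there are few stopping cells.* Fix $j$ and $I$, and consider all stopping cells $I\times J$ of level $j$. By (4.6), the values of $s_1$ at their witnesses differ by at most $C2^{-j}$. By (4.5), for each $x\in I$ the intervals

$$\big[u_{J-2\ell_j}(x),\,u_{J+2\ell_j}(x)\big]$$

therefore lie in one interval of length $C2^{-j}$. Chord slopes are nondecreasing along the grid, so no point is interior to more than four of these intervals. Hence $\sum_J\Gamma_J\le C2^{-j}$ on $I$. The cells are bad, so integration over $I$ bounds their number by $C2^{-j}/e_j=C2^{j/4}$.

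*Step 5: fast motion in one stopping cell.* Let $I\times J$ be a stopping cell of level $j$ with witness $x_0$, and let $E_{I,J}:=\{x\in E\cap I:\theta(x)\in J\}$.

The function $\theta\mapsto\beta(x_0,\theta,\theta s_1(x_0)+s_2(x_0))$ is at most $d(x_0)$, because the corresponding half-planes contain $s(x_0)$. It equals $d(x_0)$ at $\theta_0$. Thus

$$\beta_\theta+\beta_t\,s_1(x_0)=0\quad\text{at }(x_0,\theta_0,\psi(x_0,\theta_0)).$$

The Lipschitz function $\Phi(x,\cdot)$ has derivative $\beta_\theta+\beta_t\zeta$ almost everywhere, with $\zeta\in\partial\psi(x,\theta)$. By (4.5) and the smoothness of $\beta$, this derivative is bounded by $C2^{-j}$ on $I\times J$. So for $\theta\in J$ the functions $\phi_\theta:=\Phi(\cdot,\theta)-\Phi(\cdot,\theta_0)$ satisfy

$$|\phi_\theta|\le C2^{-j}\ell_j=C2^{j/4}T_j^k,\qquad|\phi_\theta^{(k)}|\le C\quad\text{on }I.$$

Lemma 2.2(1) gives $|\phi_\theta'|\le KT_j$ and $|\phi_\theta''|\le K$, where $K:=C2^{j/4}T_j^{k-2}$.

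Let $w:=\max_{\theta\in J}\phi_\theta$. On $I$, the function $w$ is $KT_j$-Lipschitz and $w+Kx^2/2$ is convex. Hence $w''+K\ge0$ almost everywhere and

$$\int_I(w''+K)\le3KT_j.$$

By (4.1), $w=d-\Phi(\cdot,\theta_0)$ on $E_{I,J}$. At almost every point of $E_{I,J}$ both sides have second order expansions, and these agree unless the point is isolated in $E_{I,J}$. Since $d$ is bounded and $\lambda$ is large, (4.2) gives $w''\ge c\lambda^2$ almost everywhere on $E_{I,J}$. Therefore

$$|E_{I,J}|\le C2^{j/4}T_j^{k-1}\lambda^{-2}.$$

The sets $E_{I,J}$ cover $E$, and there are $1/T_j$ intervals $I$ at level $j$. With Step 4 we conclude that

$$|E|\le C\lambda^{-2}\sum_{j\ge0}2^{j/2}T_j^{k-2}=C\lambda^{-k}\sum_{j\ge0}2^{-j(k-5/2)}\le C\lambda^{-k}.\qquad\square$$

## 5 Optimality of the estimates

In this section $n=1$ and $g(x,y)=\frac12|y-z(x)|^2$ with $z$ polynomial. Replacing $Y(x)$ by $Y(x)-z(x)$ turns each example into one with $g=\frac12|y|^2$. The examples extend to larger $m$ by embedding.

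We first describe the common construction. Write $p=(p',\rho)\in\mathbb R^{m-1}\times\mathbb R$.

**Lemma 5.1** *Let $Q\subset\mathbb R^{m-1}$ be compact and convex, with support function $h_Q$. Let $\psi$ be convex on $\mathbb R^{m-1}$ with $|\psi-h_Q|\le A$. Then some compact convex subset of $Q\times[-A,A]$ has support function $\rho\psi(p'/\rho)$ for $\rho>0$ and $h_Q(p')-A\rho$ for $\rho\le0$.*

*Proof* The conjugate $\psi^*$ has domain $Q$, and $|\psi^*|\le A$ there. Since $\psi^{**}=\psi$, the set $\{(v,t):v\in Q,\ -A\le t\le-\psi^*(v)\}$ has the stated support function. □

A *block* with parameters $A,\lambda,r$, where $\lambda\ge1$, is a mapping $K(x)$ obtained from Lemma 5.1, with $Q$ independent of $x$, from a function

$$\psi(x,\theta)=\chi_0(\theta)+\chi_1(\theta)\cos\lambda x+\chi_2(\theta)\sin\lambda x,\qquad|\chi_1|,|\chi_2|\le r.$$

Our blocks lie in the ball of radius $3A$ about the origin. We take Minkowski sums $Y=\sum_{j\ge1}K_j$ of blocks with $A_{j+1}\le A_j/2$. Support functions add, so

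$$\sum_jr_j\lambda_j^k<\infty\ \Rightarrow\ (H_k),\qquad\sum_jr_je^{\lambda_j}<\infty\ \Rightarrow\ (H_\omega).\tag{5.1}$$

Let $s^j$ and $V^j$ be the solution and value for $K_1+\dots+K_j$, and let $\Psi^j:=\psi_1+\dots+\psi_j$. We use two facts.

(a) Suppose that $\Psi^j(x,\theta)=\langle v,(\theta,1)\rangle$ on a convex set $\Delta$ with nonempty interior. Then $v$ belongs to the partial sum, and every $(\theta,1)$ with $\theta\in\Delta$ is normal to it at $v$. If $z(x)-v$ is a positive multiple of such a vector, then $s^j(x)=v$.

(b) The nearest point depends continuously on the set in the Hausdorff metric. So finitely many strict inequalities for values of $s^j$ and $V^j$ persist for $s$ and $V$, provided that $A_{j+1}$ is small enough. We always choose it so, after block $j$ has been fixed.

**Theorem 5.2** *Let $m=2$, $z=(0,1)$, and let $\varepsilon(t)>0$ tend to $0$ as $t\searrow0$.*

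*(1) For each $k\ge2$ there are a mapping $Y$ satisfying $(H_k)$ and a sequence $x_j\searrow0$ such that $V'(0)=0$ and, with $\Omega(t)=t^{k/(k+1)}$,*

$$|s(x_j)-s(0)|\ge\varepsilon(x_j)\Omega(x_j),\qquad V(x_j)-V(0)\ge\varepsilon(x_j)\Omega(x_j)^2.\tag{5.2}$$

*Moreover, $s\notin W^{1,q}(0,1)$ for every $q>k$.*

*(2) There is a mapping $Y$ satisfying $(H_\omega)$ such that $V'(0)=0$ and (5.2) holds along some $x_j\searrow0$ with $\Omega(t)=t\log(1/t)$.*

*Proof* Let $[t]_r$ denote the projection of $t$ onto $[0,r]$. For $r\le1/2$ put

$$\psi(x,\theta):=-A\sin(\lambda x)\,[\theta]_r+A\,\big|\theta-[\theta]_r\big|.$$

Its slopes in $\theta$ are $-A$, $-A\sin\lambda x$ and $A$, so it defines a block with $Q=[-A,A]$. Take $\lambda_j$ increasing, with $r_j=2^{-j}\lambda_j^{-k}$ in case (1) and $r_j=2^{-j}e^{-\lambda_j}$ in case (2). Then (5.1) applies.

Let $b_j(x):=\sum_{i\le j}A_i\sin\lambda_ix$. On $[0,r_j]$ we have $\Psi^j(x,\theta)=-b_j(x)\theta$. By (a),

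$$s^j(x)=(-b_j(x),0),\quad V^j(x)=\tfrac12+\tfrac12b_j(x)^2\qquad\text{if }0\le b_j(x)\le r_j.\tag{5.3}$$

Every block lies in $\{y_2\le0\}$ and contains the origin when $x=0$. Hence $s(0)=0$ and $V\ge V(0)=\frac12$, so $V'(0)=0$.

Fix $A_j$ and the earlier blocks, and let $\lambda_j\to\infty$. Below, $c_j$ denotes positive numbers independent of $\lambda_j$. At $x_j:=r_j/(2A_j\lambda_j)$ we have $b_j(x_j)/r_j\to1/2$. In both cases $r_j\ge c_j\Omega(x_j)$. Since $\varepsilon(x_j)\to0$, (5.3) and (b) give (5.2) for large $\lambda_j$.

For the last assertion of (1), choose $0<\alpha_j<1$ with $|b_{j-1}|\le A_j/4$ on $[0,\alpha_j]$. Consider the intervals $|\lambda_jx-2\pi i|\le\pi/6$, $i\in\mathbb Z$, contained in $[0,\alpha_j]$. For large $\lambda_j$, the function $b_j$ rises on each of them from below $0$ to above $r_j$, with slope at least $A_j\lambda_j/2$.

So there are at least $c_j\lambda_j$ disjoint intervals, of length at most $2r_j/(A_j\lambda_j)$, on which $b_j$ goes from $0$ to $r_j$. By (5.3), the corresponding sum (2.1) for $s^j$ is at least $c_j\lambda_j^{q-k}$. We make it exceed $j$ for $q=q_j:=k+1/j$, and (b) preserves this for $s$. If $s'\in L^q(0,1)$ for some $q>k$, these sums would be bounded by $\int_0^1(1+|s'|^q)$ for large $j$, a contradiction. □

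In the planar block, one oscillating vertex carries the solution for a short time in each period. In $\mathbb R^3$ there is room for arbitrarily many such vertices side by side, with phases arranged so that the solution visits each of them.

**Theorem 5.3** *Let $m=3$ and $z(x)=(2x,0,1-x^2/2)$. There is a mapping $Y$ satisfying $(H_\omega)$ such that $s\notin W^{1,q}(0,1)$ for every $q>2$.*

*Proof* *The block.* Take $0<A\le1/8$, $\lambda\ge2/A$ and an integer $N\ge A\lambda$. Put $\tau:=A/N$ and $r:=\tau/(4A\lambda)$. For $0\le i\le N$ let

$$a_i(x):=-i\tau\sin\big(\lambda(x-i\tau)\big),\qquad v_i(x):=\big(i\tau,\ a_i(x),\ -i^2\tau^2/2\big).$$

Then $\lambda\tau\le1$, $|a_i|\le A$ and

$$|a_{i+1}-a_i|\le\tau+A\lambda\tau\le\tau^2/(2r).\tag{5.4}$$

Let $\Delta_i$ be the triangle with vertices $((i\pm\frac12)\tau,0)$ and $(i\tau,r)$. On $\Delta_i$ define $\psi(x,\theta):=\langle v_i(x),(\theta,1)\rangle$. Within the strip $0\le\theta_2\le r$, use the formula for $i=0$ also to the left of $\Delta_0$, and the formula for $i=N$ also to the right of $\Delta_N$.

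The definitions on $\Delta_i$ and $\Delta_{i+1}$ agree at their common vertex. On the triangle between them we interpolate affinely, which gives the gradient

$$\Big((i+\tfrac12)\tau+\frac{r(a_{i+1}-a_i)}\tau,\ \ \frac{a_i+a_{i+1}}2+\frac{\tau^2}{4r}\Big).$$

By (5.4), its first component lies in $[i\tau,(i+1)\tau]$. So the $\theta_1$-slope does not decrease across any interior edge, and $\psi(x,\cdot)$ is convex on the strip.

Since $\tau^2/(4r)=A\lambda\tau\le A$, all $\theta_2$-slopes lie in $[-2A,2A]$. The extension

$$\psi(x,\theta):=\psi\big(x,(\theta_1,[\theta_2]_r)\big)+2A\big|\theta_2-[\theta_2]_r\big|$$

therefore equals $\min_{0\le t\le r}\{\psi(x,(\theta_1,t))+2A|\theta_2-t|\}$, which is convex on $\mathbb R^2$.

For $Q=[0,A]\times[-2A,2A]$ we have $|\psi-h_Q|\le A^2/2+4Ar\le A$. At each $\theta$, the part of $\psi$ that depends on $x$ is a fixed convex combination of $0$ and the functions $ra_i(x)$. Thus $\psi$ defines a block with parameters $A,\lambda,r$.

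*The solution.* Since $v_0=0$, each $\psi$ vanishes on its own triangle $\Delta_0$. Choose $A_j$ so small that $[-A_j,2A_j]\times[0,A_j]$ lies in the triangle $\Delta_0$ of every earlier block. Then $\Psi^j=\psi_j$ on all triangles of block $j$. We omit the index $j$ from its parameters.

Let $t_0:=\tau/(4A\lambda)^2\le\tau/64$. For $x=i\tau+t$ with $0\le t\le t_0$,

$$z(x)-v_i(x)=(i\tau+2t,\ i\tau\sin\lambda t,\ \rho),\qquad\rho=1-i\tau t-t^2/2\in[1-t,1].$$

Write this vector as $\rho(\theta,1)$. Then

$$0\le\theta_1-i\tau\le6t\le\tau/4,\qquad0\le\theta_2\le2A\lambda t_0=r/2.$$

So $\theta\in\Delta_i$, and $s^j(x)=v_i(x)$ by (a).

For $i\ge N/2$, the solution therefore moves by $i\tau\sin\lambda t_0\ge A\lambda t_0/4$ on $[i\tau,i\tau+t_0]$. These intervals are disjoint and lie in $[0,1]$. Their sum (2.1) is at least

$$\frac N2\,t_0\Big(\frac{A\lambda}4\Big)^q=\frac A{512}\Big(\frac{A\lambda}4\Big)^{q-2}.$$

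This bound does not depend on $N$. First choose $\lambda_j$ so that it exceeds $j$ for $q=2+1/j$. Then choose $N_j$ so large that $r_je^{\lambda_j}\le2^{-j}$. Hypothesis $(H_\omega)$ holds by (5.1), and we conclude by (b) as in Theorem 5.2. □

## 6 Application

A locally Lipschitz function always has a bounded second order approximation if $\mathcal A$ may be a large ball. Such an approximation carries no second order information. We therefore take $\mathcal A=\{\nabla V(\bar x)\}$.

**Corollary 6.1** *(1) Under $(H_2)$, at every $\bar x$ there is $C$ such that*

$$\big(\{\nabla V(\bar x)\},\ \{t\,\mathrm{Id}:t\ge-C\}\big)$$

*is a second order approximation of $V$. At almost every $\bar x$, the second set can be replaced by a single matrix.*

*(2) The coefficient $t$ needed for an increment $u$ is $O(|u|^{-2/(k+1)})$ under $(H_k)$ and $O(\log^2|u|)$ under $(H_\omega)$. Both rates are optimal for $m\ge2$.*

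*(3) There is a problem $(P)$ with $n=1$, $m=2$, linear $f$, quadratic $g$ and $F\equiv\{0\}$ that satisfies $(H_\omega)$ and has the following property. At one of its global solutions $(\bar x,\bar y)$, every second order approximation $(\{\nabla V(\bar x)\},\mathcal B)$ of $V$ has $\mathcal B$ unbounded.*

*Proof* Write $V(\bar x+u)-V(\bar x)-\langle\nabla V(\bar x),u\rangle=t|u|^2$. Part (1) follows from Proposition 2.3 and Alexandrov's theorem. Part (2) follows from Theorems 3.1 and 5.2.

For (3), take the mapping constructed in Theorem 5.2(2), with $\varepsilon(t)=1/\log(1/t)$ for small $t$, and let $f=-y_2$. Since $Y(x)\subset\{y_2\le0\}$ and $s(0)=0$, the origin solves $(P)$. There $V'(0)=0$ and $(V(x_j)-V(0))/x_j^2\to\infty$. □

In this example every term of the Lagrangian of [8] is analytic, except the multiple of $V$. So if the multiplier of the constraint $g-V\le0$ is positive and the gradient is used as first order part, the unbounded approximations allowed in [8] cannot be avoided.

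## 7 Conclusion

For smooth strongly convex lower level problems over compact convex sets, we have determined the moduli of continuity and the critical integrability exponents that a uniformly smooth support function guarantees. Each further derivative improves the Hölder exponent in every dimension, but analyticity still falls short of Lipschitz continuity by a logarithm. The critical integrability exponent equals the order of smoothness for two lower level variables, and equals $2$ for three or more. We have not decided whether weak $L^k$ can be replaced by $L^k$ in Theorem 4.1 when $k\ge3$.
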